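\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{\Large Normal Controls and the Asymptotically Optimal\\
Error Bound for Products of Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $r\geq2$. We project onto $r$ closed linear subspaces of a real Hilbert space, one at a time, in a prescribed order with no immediate repetitions. We prove that the product of the first $n$ projections and the $\lfloor rn/(r-1)\rfloor$-th power of the simultaneous projection operator approach each other in operator norm, uniformly over all Hilbert spaces and all subspaces, if and only if the order is normal, in the sense that all admissible words of equal length are equally frequent. For such orders the norm of the error operator is $c^n+o(1)$, again uniformly, where $c$ is the Friedrichs number. This is an asymptotic form of the formula of Kayalar and Weinert (1988) for any number of subspaces. The worst-case linear rate of these orders is $c^{1-o(1)}$ per projection as $c\to1$, and no order has a worst-case rate below $c$. We also construct periodic orders with rate $c^{1-\varepsilon}$ for $c$ close to $1$. Their period and the threshold for $1/(1-c)$ are quasi-polynomial in $r/\varepsilon$ and independent of the dimension.
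\end{abstract}

\section{Introduction}
Throughout, $\HH$ is a real Hilbert space, $r\geq2$, and $P_1,\ldots,P_r$ are the orthogonal projections onto closed linear subspaces $M_1,\ldots,M_r$ with intersection $M$. The simultaneous projection operator is $S:=\frac1r\sum_{i=1}^rP_i$. For a \emph{word} $w=(j_1,\ldots,j_n)$ with letters in $[r]:=\{1,\ldots,r\}$ we put $P_w:=P_{j_n}\cdots P_{j_1}$. A \emph{control} is an infinite sequence $\sigma=(i_1,i_2,\ldots)$ in $[r]$, and $\sigma_n:=(i_1,\ldots,i_n)$. A word or a control is \emph{reduced} if consecutive letters are always different.

Both $(P_r\cdots P_1)^k$ and $S^k$ converge strongly to $P_M$; see \cite{Neumann,Halperin} and \cite{Lapidus,Reich}, respectively. Their speed is governed by the \emph{Friedrichs number} of \cite{BGM},
\[
c:=\sup\Big\{\frac1{r-1}\sum_{i\neq j}\ip{x_i}{x_j}\ \Big|\ x_i\in M_i\cap M^\perp,\ \sum_{i=1}^r\|x_i\|^2\leq1\Big\}\in[0,1].
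\]
In two cases the norm of the error operator is known exactly in terms of $c$.

\begin{theorem}[Aronszajn \cite{Aronszajn}, Kayalar and Weinert \cite{KW}]\label{th:KW}
If $r=2$, then $\|(P_2P_1)^k-P_M\|=c^{2k-1}$ for every $k\geq1$.
\end{theorem}

\begin{theorem}[Reich and Zalas \cite{RZ}]\label{th:RZ}
If the subspaces are not all equal, then for every $k\geq1$,
\[
\|S^k-P_M\|=q^k,\qquad\text{where }q:=\frac{r-1}{r}\,c+\frac1r .
\]
\end{theorem}

For two subspaces, then, every alternating projection gains a factor $c$, and this beats the simultaneous method; see \cite{RZ}, and \cite{RZ2} for individual starting points. Reich and Zalas note that no such formula is known for the cyclic method when $r>2$. Upper bounds in terms of $c$ were found in \cite{BGM,BS}. Feshchenko \cite{Feshchenko} showed that the worst value of $\|P_r\cdots P_1-P_M\|$ is $1-2(r-1)\sin^2(\frac{\pi}{2r})(1-c)+O((1-c)^2)$. Per projection, this is a gain of order only $(1-c)/r^2$, and the loss persists over many cycles; see Example \ref{ex:lines}, and \cite{RechtRe,SunYe,YuD} for related results.

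We ask whether the loss is due to the cyclic order alone. Is there a control, chosen without knowledge of the subspaces, for which every projection again gains the factor $c$?

Independent uniformly distributed indices give $\EE\|P_{\sigma_n}x-P_Mx\|^2\leq q^n\|x\|^2$; see \cite{SV,GO}. In this estimate the subspaces and $x$ are fixed before the control is drawn. Converting it into an operator norm bound costs a factor $\dim\HH$, so it does not provide one control that is good for all subspaces. The order of the quantifiers matters, since in infinite dimensions subspaces can be adapted to a control so well that $P_{\sigma_n}x$ diverges \cite{KM}. Strong convergence is known for quasi-periodic controls \cite{Sakai} and for almost all controls \cite{Melo,Thimm}, but these results give no operator norm estimates. Laws of large numbers in operator norm for random products, such as \cite{EH,HNTW,Komagorov}, are effective when the individual factors fluctuate little, whereas $\|P_i-S\|$ is in general of order one.

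Our main result is that a well-ordered product of projections reproduces the simultaneous method itself. Put
\[
\delta(w,k):=\sup\|P_w-S^k\|,\qquad k_n:=\Big\lfloor\frac{rn}{r-1}\Big\rfloor,
\]
where the supremum is over all Hilbert spaces and all $r$-tuples of closed subspaces. Theorem \ref{th:main} states that a reduced control satisfies
\begin{equation}\label{eq:intro1}
\delta(\sigma_n,k_n)\longrightarrow0
\end{equation}
\emph{if and only if} all reduced words of equal length occur in it with equal asymptotic frequency. For such a control, $n$ projections do the work of about $r^2n/(r-1)$ projections of the simultaneous method. This includes the case $c=1$, in which neither sequence of operators converges in norm.

Together with Theorem \ref{th:RZ}, this gives
\[
\|P_{\sigma_n}-P_M\|=c^n+o(1)\qquad(n\to\infty),
\]
uniformly over all subspaces. It also yields the worst-case linear rate $c^{1-o(1)}$ per projection as $c\to1$, while no control has a worst-case rate below $c$ (Theorem \ref{th:rate}). So our question has a positive answer in the limit of small angles. For $r\geq3$ some restriction on $c$ is necessary (Remark \ref{rem:compare}).

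Finally, we give explicit periodic controls with non-asymptotic bounds (Theorem \ref{th:periodic}) and pass to affine subspaces, which covers the Kaczmarz method (Corollary \ref{cor:affine}). In all limits $r$ is fixed. Our explicit thresholds are very large, and we make no claim about practical performance.

\section{Main result}
Two configurations of lines show what can be hoped for, and how far the cyclic control is from it.

\begin{example}[Equiangular lines and lines on a cone]\label{ex:lines}
(a) Let $0\leq c<1$ and let the $M_i\subseteq\RR^r$ be spanned by unit vectors whose mutual scalar products all equal $c$. The Gram matrix has norm $1+(r-1)c$, so the Friedrichs number is $c$. We have $M=\{0\}$ and $\|P_w\|\geq c^{n-1}$ for every word of length $n$, with equality for reduced words.

(b) Let $r\geq4$ and $\frac12\leq q<1$. Let $M_j\subseteq\RR^3$ be spanned by
\[
\big(\sqrt q,\ \sqrt{1-q}\,\cos\tfrac{2\pi j}r,\ \sqrt{1-q}\,\sin\tfrac{2\pi j}r\big).
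\]
This is a variant of the harmonic frames in \cite[Section 3.3]{RechtRe}. Here $S=\operatorname{diag}(q,\frac{1-q}2,\frac{1-q}2)$, so $q$ has the same meaning as in Theorem \ref{th:RZ}. For the cyclic control,
\[
\|P_{\sigma_n}\|=\Big(1-\frac{2(r-1)}r\sin^2\frac\pi r\,(1-c)\Big)^{n-1}.
\]
The coefficient of $1-c$ is smaller than both $1$ and $2\pi^2/r^2$.
\end{example}

From here to the end of the proof of Theorem \ref{th:balanced}, we use only that the $P_i$ are self-adjoint with $0\leq P_i\leq I$. Put
\[
Q_i:=I-P_i,\qquad A:=I-S,\qquad |x|:=\ip{Ax}{x}^{1/2}.
\]
Then $Q_i\leq rA$ and $|x|\leq\|x\|$. By the spectral theorem, for $1\leq k\leq l$ and $\|z\|\leq1$,
\begin{gather}
|S^kz|\leq k^{-1/2},\qquad \|AS^kz\|\leq k^{-1},\qquad |AS^kz|\leq k^{-3/2},\label{eq:spec1}\\
\|S^k-S^l\|\leq\frac{l-k}k,\qquad \|z-S^kz\|^2\leq k|z|^2.\label{eq:spec2}
\end{gather}
A word is \emph{complete} if it contains every letter. We write $a\lesssim b$ if $a\leq Cb$ with an absolute constant $C$.

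\begin{lemma}\label{lem:energy}
Let $u$ be a word of length $\ell$, let $x,y\in\HH$ and put $\omega:=\|y\|^2-\|P_uy\|^2$. Then
\[
\|y-P_uy\|\leq\sqrt{\ell\omega}\quad\text{and}\quad|\ip{x}{y-P_uy}|\leq\sqrt{r\ell\omega}\,|x|.
\]
If $u$ is complete, then also $|y|\leq\sqrt{\ell\omega}$.
\end{lemma}

\begin{proof}
Let $y_0:=y$, $y_k:=P_{u_k}y_{k-1}$ and $\omega_k:=\|y_{k-1}\|^2-\|y_k\|^2$. Then
\[
\|y_{k-1}-y_k\|^2\leq\|Q_{u_k}^{1/2}y_{k-1}\|^2\leq\omega_k,\qquad\sum_k\sqrt{\omega_k}\leq\sqrt{\ell\omega}.
\]
The first two claims follow from $y-P_uy=\sum_kQ_{u_k}y_{k-1}$ and $\|Q_i^{1/2}x\|\leq\sqrt r\,|x|$. If $i=u_k$, then $\|Q_i^{1/2}y\|\leq\|Q_i^{1/2}y_{k-1}\|+\|y-y_{k-1}\|\leq\sqrt{\ell\omega}$. Averaging the squares over $i$ gives the last claim.
\end{proof}

A function on $[r]^L$ has \emph{degree at most $D$} if it is a sum of functions each of which depends on at most $D$ letters. We denote by $\EE$ the average over $u\in[r]^L$ and put $D_L:=\lceil\log_2(rL^3)\rceil$.

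The next lemma is the key estimate. In \eqref{eq:block2} the vector $y$ is arbitrary, so it may depend on $u$ in any way. The expansion in the proof goes back to the analysis of stochastic algorithms in \cite{AMP}; see also \cite{BM}. We combine it with a factorization through Pierra's product space \cite{Pierra}.

\begin{lemma}\label{lem:block}
For every $L\geq1$ there are a Hilbert space $\mathcal K$ and linear operators $F_u\colon\HH\to\mathcal K$, $u\in[r]^L$, such that $u\mapsto F_u$ has degree at most $D_L$,
\begin{equation}\label{eq:block1}
\EE\|F_ux\|^2\leq32\,rL\,|x|^2\qquad(x\in\HH),
\end{equation}
and, for every complete $u$ and all $x,y\in\HH$,
\begin{equation}\label{eq:block2}
|\ip{(P_u-S^L)x}{y}|\leq\|F_ux\|\Big(|y|^2+\frac{\|y\|^2-\|P_u^*y\|^2}L\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Equip $\HH^r$ with the scalar product $\frac1r\sum_i\ip{x_i}{y_i}$. Define $\mathbf Vx:=(Q_1^{1/2}x,\ldots,Q_r^{1/2}x)$ and $\mathbf K_i:=I-r\mathbf E_i$, where $\mathbf E_i$ is the projection onto the $i$-th coordinate subspace. Then $\mathbf V^*\mathbf V=A$, $\|\mathbf Vx\|=|x|$ and
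\[
\Delta_i:=P_i-S=\mathbf V^*\mathbf K_i\mathbf V,\qquad\sum_i\mathbf K_i=0,\qquad\frac1r\sum_i\mathbf K_i^2=(r-1)I,\qquad\|\mathbf K_i\|\leq r.
\]
Moreover, $S\mathbf V^*=\mathbf V^*\mathbf S$, where $\mathbf S:=I-\mathbf V\mathbf V^*$ is a contraction.

Let $D:=D_L$. Put $x_k^{(0)}:=S^kx$ and, for $d\geq1$,
\[
x_0^{(d)}:=0,\qquad x_k^{(d)}:=Sx_{k-1}^{(d)}+\Delta_{u_k}x_{k-1}^{(d-1)}\quad(1\leq k\leq L).
\]
The vector $x_k^{(d)}$ is linear in $x$, depends only on $u_1,\ldots,u_k$, and has degree at most $d$. The sum $Y_k:=\sum_{d=0}^Dx_k^{(d)}$ satisfies $Y_0=x$ and $Y_k=P_{u_k}Y_{k-1}-\Delta_{u_k}x_{k-1}^{(D)}$. Consequently,
\begin{equation}\label{eq:expansion}
(P_u-S^L)x=\mathbf V^*U_ux+\sum_{k=1}^LP_{u_L}\cdots P_{u_{k+1}}\Delta_{u_k}x_{k-1}^{(D)},
\end{equation}
where
\[
U_ux:=\sum_{d=1}^D\sum_{k=1}^L\mathbf S^{L-k}\mathbf K_{u_k}\mathbf Vx_{k-1}^{(d-1)}.
\]
Put $W_ux:=(\mathbf Vx_0^{(D)},\ldots,\mathbf Vx_{L-1}^{(D)})$ and $F_ux:=(U_ux,\,2rL^{3/2}W_ux)$, with values in orthogonal direct sums. Then $F_u$ has degree at most $D$.

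To prove \eqref{eq:block1}, let
\[
b_d:=\sum_{k=0}^{L-1}\EE\ip{(I-S^2)x_k^{(d)}}{x_k^{(d)}}\ \geq\ \sum_{k=0}^{L-1}\EE|x_k^{(d)}|^2.
\]
We have $b_0\leq2L|x|^2$. Also $\sum_i\Delta_i=0$ and $\frac1r\sum_i\Delta_i^2\leq S-S^2\leq\frac12(I-S^2)$. Hence, for $d\geq1$,
\[
\EE\|x_k^{(d)}\|^2\leq\EE\|Sx_{k-1}^{(d)}\|^2+\tfrac12\EE\ip{(I-S^2)x_{k-1}^{(d-1)}}{x_{k-1}^{(d-1)}}.
\]
Summing over $k$ gives $b_d\leq b_{d-1}/2$, so $b_d\leq2^{1-d}L|x|^2$. For fixed $d$, the terms of $U_ux$ are martingale differences, and their sum has second moment at most $rb_{d-1}$. Thus
\[
\EE\|U_ux\|^2\leq\Big(\sum_{d\geq0}\sqrt{rb_d}\Big)^2\leq24\,rL|x|^2,\qquad4r^2L^3\,\EE\|W_ux\|^2\leq4r^2L^3b_D\leq8\,rL|x|^2.
\]
This is \eqref{eq:block1}.

Now let $u$ be complete and $\omega:=\|y\|^2-\|P_u^*y\|^2$. Lemma \ref{lem:energy}, applied to the reversed word and its initial segments, gives $|P_{u_{k+1}}\cdots P_{u_L}y|\leq2\sqrt{L\omega}$ for all $k$. Since $|\ip{\Delta_iz}{z'}|\leq r|z||z'|$, it follows from \eqref{eq:expansion} that
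\[
|\ip{(P_u-S^L)x}{y}|\leq\|U_ux\|\,|y|+2rL\sqrt\omega\,\|W_ux\|.
\]
The Cauchy--Schwarz inequality yields \eqref{eq:block2}.
\end{proof}

We next isolate the only property of a word that we need.

\begin{definition}\label{def:balanced}
For a word $w=(j_1,\ldots,j_n)$ and $0\leq t\leq n-L$, let $u(t):=(j_{t+1},\ldots,j_{t+L})$. We call $w$ \emph{$(L,N)$-balanced} if there is a set $\Gamma\subseteq\{0,\ldots,n-L\}$ such that, for every set $J$ of $N$ consecutive integers in $\{0,\ldots,n-L\}$ and every $f\colon[r]^L\to\RR$ of degree at most $D_L$,
\begin{equation}\label{eq:balanced}
\#(J\setminus\Gamma)\leq\frac NL\quad\text{and}\quad\sum_{t\in J\cap\Gamma}f(u(t))^2\leq2N\,\EE f^2.
\end{equation}
\end{definition}

Summing over an orthonormal basis extends the second inequality to Hilbert space valued $f$. This is why the dimension will play no role.

\begin{theorem}[Balanced words]\label{th:balanced}
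Let $R\geq r$ be an integer, $L:=R^{40}$, $N\geq L$ and $n\geq R^{12}N$. If $w$ is an $(L,N)$-balanced word of length $n$, then $\|P_w-S^n\|\lesssim1/R$.
\end{theorem}

\begin{proof}
For $G\leq L$, let $\Gamma_G$ be the set of $t\in\Gamma$ for which the last $G$ letters of $u(t)$ form a complete word. Let $f(u)$ be the number of occurrences of $i$ among the last $G$ letters of $u$, minus $G/r$. Then $f$ has degree at most one, $\EE f^2\leq G/r$, and $f^2=G^2/r^2$ when $i$ is missing. Applying \eqref{eq:balanced} for each $i$, we get
\begin{equation}\label{eq:incomplete}
\#(J\setminus\Gamma_G)\leq\frac NL+\frac{2r^2N}G.
\end{equation}
Put $h:=\lfloor n/R^9\rfloor\geq N$.

\emph{Step 1: smoothed starting points.} We claim that every final segment $w'$ of $w$ of length $n'\geq n/2$ satisfies
\begin{equation}\label{eq:smooth}
\|(P_{w'}-S^{n'})S^h\|\lesssim1/R.
\end{equation}
The word $w'$ is again balanced. In this step we write $w'=(j_1,\ldots,j_{n'})$, and $u(t)$, $\Gamma$, $\Gamma_G$ refer to $w'$. Cover $\{0,\ldots,n'-L\}$ by at most $2n/N$ sets $J$ as in Definition \ref{def:balanced}, and let $G:=R^{14}$. For unit vectors $z,y$, put
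\[
x_t:=S^{h+t}z,\qquad y_t:=P_{j_{t+1}}\cdots P_{j_{n'}}y,\qquad\Phi(t):=\ip{x_t}{y_t},\qquad\omega_s:=\|y_s\|^2-\|y_{s-1}\|^2.
\]
Then $\omega_s\geq0$, $\sum_s\omega_s\leq1$ and $\Phi(0)-\Phi(n')=\ip{(P_{w'}-S^{n'})S^hz}{y}$. With
\[
\theta_s:=1-\frac1L\#\{t\in\Gamma_G\mid t<s\leq t+L\}\in[0,1],
\]
we have the identity
\begin{equation}\label{eq:split}
\Phi(0)-\Phi(n')=\frac1L\sum_{t\in\Gamma_G}\big(\Phi(t)-\Phi(t+L)\big)+\sum_{s=1}^{n'}\theta_s\big(\Phi(s-1)-\Phi(s)\big).
\end{equation}

We begin with the second sum. By \eqref{eq:incomplete},
\[
b:=\sum_s\theta_s=n'-\#\Gamma_G\leq L+\frac{2n}L+\frac{4r^2n}G\lesssim\frac n{R^{12}}.
\]
By Lemma \ref{lem:energy} and \eqref{eq:spec1},
\[
|\Phi(s-1)-\Phi(s)|=|\ip{x_{s-1}}{y_{s-1}-y_s}+\ip{Ax_{s-1}}{y_s}|\leq\sqrt{r\omega_s/h}+1/h.
\]
The second sum is therefore at most $\sqrt{rb/h}+b/h\lesssim1/R$ in absolute value.

In the first sum, $\Phi(t)-\Phi(t+L)=\ip{(P_{u(t)}-S^L)x_t}{y_{t+L}}$, and we use \eqref{eq:block2}. For $t\in\Gamma_G$, Lemma \ref{lem:energy} gives $|y_{t+L}|^2\leq G(\omega_{t+L-G+1}+\cdots+\omega_{t+L})$. Hence
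\begin{equation}\label{eq:ysum}
\sum_{t\in\Gamma_G}\Big(|y_{t+L}|^2+\frac{\omega_{t+1}+\cdots+\omega_{t+L}}L\Big)\leq G^2+1.
\end{equation}
For each $J$ and each fixed $v\in\HH$, \eqref{eq:balanced} and \eqref{eq:block1} give
\[
\Big(\sum_{t\in J\cap\Gamma}\|F_{u(t)}v\|^2\Big)^{1/2}\leq8\sqrt{rLN}\,|v|.
\]
If $a:=\min J$ and $t\in J$, then $\|F_{u(t)}x_t\|\leq\|F_{u(t)}x_a\|+\sum_{s\in J}\|F_{u(t)}Ax_s\|$. By Minkowski's inequality and \eqref{eq:spec1},
\[
\Big(\sum_{t\in J\cap\Gamma}\|F_{u(t)}x_t\|^2\Big)^{1/2}\leq8\sqrt{rLN}\,(h^{-1/2}+Nh^{-3/2})\leq16\sqrt{rLN/h}.
\]
Summing over the cover gives $\sum_{t\in\Gamma}\|F_{u(t)}x_t\|^2\lesssim rLn/h\lesssim LR^{10}$. By \eqref{eq:ysum} and the Cauchy--Schwarz inequality, the first term on the right of \eqref{eq:split} has absolute value $\lesssim R^5G/\sqrt L=1/R$. This proves \eqref{eq:smooth}.

\emph{Step 2: arbitrary starting points.} We return to the word $w=(j_1,\ldots,j_n)$. Let $\|z\|=1$, $z_t:=P_{j_t}\cdots P_{j_1}z$, $m:=\lfloor n/R^3\rfloor$ and $G_0:=8r^2$. By \eqref{eq:incomplete}, at least half of every $J$ lies in $\Gamma_{G_0}$. So at least $m/4$ integers $t<m$ lie in $\Gamma_{G_0}$. For each of them, $\tau:=t+L-G_0$ satisfies
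\[
|z_\tau|^2\leq G_0\big(\|z_\tau\|^2-\|z_{\tau+G_0}\|^2\big)
\]
by Lemma \ref{lem:energy}. The right-hand sides add up to at most $G_0^2$. Hence some $\tau\leq2m\leq n/4$ satisfies $|z_\tau|^2\leq4G_0^2/m\lesssim R^7/n$. By \eqref{eq:spec2}, $\|z_\tau-S^hz_\tau\|\lesssim1/R$.

Let $w'$ be the final segment of length $n':=n-\tau$. Then
\[
P_wz-S^nz=(P_{w'}-S^{n'})z_\tau+S^{n'}(z_\tau-z)+(S^{n'}-S^n)z.
\]
The first term has norm $\lesssim1/R$, by \eqref{eq:smooth} and the choice of $\tau$. For a unit vector $y$, Lemma \ref{lem:energy} and \eqref{eq:spec1} give $|\ip{S^{n'}y}{z_\tau-z}|\leq\sqrt{r\tau/n'}\lesssim1/R$, which bounds the second term. The third term has norm at most $\tau/n'\lesssim1/R$.
\end{proof}

\begin{definition}
The \emph{frequency} of a word $v$ in a control $\sigma$ is the limit, if it exists, of the number of occurrences of $v$ in $\sigma_n$ divided by $n$. The control is \emph{normal} if every word of length $\ell\geq1$ has frequency $r^{-\ell}$. It is \emph{reduced-normal} if it is reduced and every reduced word of length $\ell\geq1$ has frequency $r^{-1}(r-1)^{1-\ell}$.
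\end{definition}

\begin{theorem}[Normal controls]\label{th:main}
If $\sigma$ is a normal control, then $\delta(\sigma_n,n)\to0$. If $\sigma$ is a reduced control, then the following conditions are equivalent:
\begin{enumerate}[(i)]
\item $\sigma$ is reduced-normal.
\item $\delta(\sigma_n,k_n)\to0$, where $k_n=\lfloor rn/(r-1)\rfloor$.
\item There are positive integers $l_n$ such that, for every $d$, we have $\|P_{\sigma_n}-S^{l_n}\|\to0$ uniformly over all $r$-tuples of subspaces of $\RR^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ be normal. Fix $R\geq r$ and put $L:=R^{40}$ and $N:=\lfloor n/R^{12}\rfloor$. Each $u\in[r]^L$ equals $u(t)$ for $Nr^{-L}+o(n)$ values of $t\in J$, uniformly in $J$. So $\sigma_n$ is $(L,N)$-balanced for large $n$, with $\Gamma=\{0,\ldots,n-L\}$. By Theorem \ref{th:balanced}, $\limsup_n\delta(\sigma_n,n)\lesssim1/R$. Since $R$ is arbitrary, the first assertion follows.

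(i) $\Rightarrow$ (ii). We show in the Appendix that there are integers $g_n\geq1$, with $l_n:=g_1+\cdots+g_n\sim rn/(r-1)$, such that writing the $n$-th letter of $\sigma$ exactly $g_n$ times produces a normal control. Since $P_i^2=P_i$, the first assertion gives $\delta(\sigma_n,l_n)\to0$. By \eqref{eq:spec2}, we may replace $l_n$ by $k_n$.

(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). For $r=2$ every reduced control is reduced-normal, so let $r\geq3$. In Example \ref{ex:lines}(a) with $c=1-1/n$, we have $\|P_{\sigma_n}\|\to\exp(-1)$ and $\|S^{l_n}\|=(1-\frac{r-1}{rn})^{l_n}$. Hence $l_n/n\to r/(r-1)$.

Consider any subsequence of $n$ along which the relative number of occurrences of each word $v$ in $\sigma_n$ converges, say to $\mu(v)$. Then $\mu$ vanishes on non-reduced words, and $\mu(v)=\sum_a\mu(av)=\sum_b\mu(vb)$. By compactness, it suffices to show that $\mu$ has the values required in (i).

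\emph{Step 1: an identity for $\mu$.} Let $\Pi_1,\ldots,\Pi_r$ be orthogonal projections in a Euclidean space $\mathcal F$ with $\|\Pi_i\Pi_j\|\leq\frac12$ for $i\neq j$. Then $\|\Pi_v\|\leq2^{1-\ell}$ for reduced words $v$ of length $\ell$. Let $\varphi_i,\psi_i\in\ker\Pi_i$ satisfy $\sum_i\varphi_i=\sum_i\psi_i=0$. We claim that
\begin{equation}\label{eq:identity}
\sum_a\mu(a)\ip{\varphi_a}{\psi_a}-\sum_{a,v,b}\mu(avb)\ip{\Pi_v\varphi_a}{\psi_b}=\frac1{r-1}\sum_a\ip{\varphi_a}{\psi_a}.
\end{equation}
Here $a,b\in[r]$, and $v$ runs over all words, including the empty one, for which $\Pi_v=I$.

Define $B_i\colon\RR^2\to\mathcal F$ by $B_ie_1:=\varphi_i$ and $B_ie_2:=\psi_i$. Fix $0<\theta\leq1$, put $\tau:=\sqrt{\theta/n}$, and consider
\[
M_i:=\{(\xi,\tau B_i\xi+f)\mid\xi\in\RR^2,\ f\in\Pi_i\mathcal F\}\subseteq\RR^2\oplus\mathcal F.
\]
Since $\Pi_iB_i=0$, the point $P_i(\xi,\tau y)=(\xi',\tau y')$ is determined by
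\begin{equation}\label{eq:projection}
y'=B_i\xi'+\Pi_iy,\qquad\xi'=\xi-\tau^2B_i^*(B_i\xi'-y).
\end{equation}
The $O$-constants below are independent of $n$ and $\theta$. Write $P_{\sigma_m}(e_1,0)=(\xi_m,\tau y_m)$. Then $\|\xi_m\|\leq1$ and
\[
y_m=\sum_{l=1}^m\Pi_{i_m}\cdots\Pi_{i_{l+1}}B_{i_l}\xi_l=O(1).
\]
By \eqref{eq:projection}, $\xi_m=e_1+O(\theta)$ for $m\leq n$. Substituting this back and summing over $m$, we obtain
\[
\ip{\xi_n}{e_2}=-\frac\theta n\sum_{m=1}^n\Big(\ip{\varphi_{i_m}}{\psi_{i_m}}-\sum_{l<m}\ip{\Pi_{i_{m-1}}\cdots\Pi_{i_{l+1}}\varphi_{i_l}}{\psi_{i_m}}\Big)+O(\theta^2).
\]
The terms decay geometrically in $m-l$. So, along our subsequence, the average over $m$ tends to the left side of \eqref{eq:identity}.

On the other hand, \eqref{eq:projection} and $\sum_iB_i=0$ give
\[
S(\xi,0)=(\xi-\tau^2\Lambda\xi,0)+O(\tau^3\|\xi\|),\qquad\Lambda:=\frac1r\sum_iB_i^*B_i.
\]
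For large $n$, both $S$ and $I-\tau^2\Lambda$ are contractions. Therefore
\[
S^{l_n}(e_1,0)=\big((I-\tau^2\Lambda)^{l_n}e_1,0\big)+O(l_n\tau^3)\longrightarrow\big(\exp(-\tfrac{r\theta}{r-1}\Lambda)e_1,0\big).
\]
The $e_2$-coordinate of this limit is $-\frac\theta{r-1}\sum_a\ip{\varphi_a}{\psi_a}+O(\theta^2)$. We compare the two expansions by means of (iii), divide by $\theta$ and let $\theta\to0$. This proves \eqref{eq:identity}.

\emph{Step 2: words of length at most two.} Take $\mathcal F=\RR$ and $\Pi_i=0$. The matrix $Z_{ab}:=\mu(a)1_{\{a=b\}}-\mu(ab)$ has zero row and column sums. By \eqref{eq:identity}, its bilinear form agrees with that of $\frac1{r-1}I$ on vectors with zero sum. Hence $Z_{ab}=\frac1{r-1}(1_{\{a=b\}}-\frac1r)$. This means that $\mu(a)=\frac1r$ and that $\mu(ab)=\frac1{r(r-1)}$ for $a\neq b$.

\emph{Step 3: induction.} Let $k\geq1$ and assume that $\mu$ equals $\mu_0:=r^{-1}(r-1)^{-k}$ on reduced words of length $k+1$. Fix a reduced word $u$ of length $k$. For $0<s\leq\frac14$, choose unit vectors $f_0,\ldots,f_{k+1}\in\RR^{k+2}$ such that $\ip{f_j}{f_{j+1}}=s$ and all other pairs are orthogonal. Put
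\[
\Pi_i:=\sum_{1\leq j\leq k,\ u_j=i}\ip{\cdot}{f_j}f_j.
\]
Since $u$ is reduced, these are orthogonal projections, and $\|\Pi_i\Pi_{i'}\|\leq2s$ for $i\neq i'$. Let $\alpha,\beta\in\RR^r$ have zero sums and satisfy $\alpha_{u_1}=\beta_{u_k}=0$. Then $\varphi_a:=\alpha_af_0$ and $\psi_b:=\beta_bf_{k+1}$ are admissible in Step 1. As $f_0\perp f_{k+1}$, identity \eqref{eq:identity} becomes
\[
\sum_{a,v,b}\mu(avb)\,\alpha_a\beta_b\,\ip{\Pi_vf_0}{f_{k+1}}=0.
\]
For a reduced word $v$ of length $\ell\geq1$, the scalar product equals $s^{\ell+1}$ times the number of walks $1=j_1,\ldots,j_\ell=k$ in $\{1,\ldots,k\}$ with steps $\pm1$ and $(u_{j_1},\ldots,u_{j_\ell})=v$. This number is at most $2^\ell$. For $\ell\leq k$ it vanishes unless $v=u$, when it equals one. Dividing by $s^{k+1}$ and letting $s\to0$, we find
\[
\sum_{a\neq u_1,\ b\neq u_k}\mu(aub)\,\alpha_a\beta_b=0.
\]
Thus the bilinear form of the $(r-1)\times(r-1)$ matrix $\big(\mu(aub)-\frac{\mu_0}{r-1}\big)$ vanishes on vectors with zero sum. Its row and column sums vanish by the induction hypothesis. So the matrix is zero, and the induction is complete.
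\end{proof}

In particular, deleting the immediate repetitions from any normal control gives a control that satisfies (iii), and hence (i). An explicit example comes from the base $r$ version of Champernowne's sequence \cite{Champernowne}.

We turn to error bounds. For $0<\gamma<1$, the worst-case error and the worst-case rate of a control are
\[
\mathcal E_n(\sigma,\gamma):=\sup_{c\leq\gamma}\|P_{\sigma_n}-P_M\|,\qquad\rho_\sigma(\gamma):=\limsup_{n\to\infty}\mathcal E_n(\sigma,\gamma)^{1/n}.
\]
The supremum is over all Hilbert spaces and all $r$-tuples of subspaces with Friedrichs number $c\leq\gamma$.

\begin{theorem}[Asymptotically optimal error bound]\label{th:rate}
Every control satisfies $\mathcal E_n(\sigma,\gamma)\geq\gamma^{n-1}$, and hence $\rho_\sigma(\gamma)\geq\gamma$. If $\sigma$ is reduced-normal, then
\begin{enumerate}[(i)]
\item $\|P_{\sigma_n}-P_M\|-c^n\to0$ as $n\to\infty$, uniformly over all Hilbert spaces and all $r$-tuples of closed subspaces;
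\item $\log\rho_\sigma(\gamma)/\log\gamma\to1$ as $\gamma\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Example \ref{ex:lines}(a). For $0\leq t\leq1$ and real $k\geq1$ we have $|(1-t)^k-\exp(-kt)|\leq1/k$. Since $1-q=\frac{r-1}r(1-c)$, it follows that $|q^{k_n}-c^n|\leq3/n$. By Theorem \ref{th:RZ}, every word $w$ of length $n$ satisfies
\begin{equation}\label{eq:normbound}
\big|\,\|P_w-P_M\|-c^n\big|\leq\eta(w):=\delta(w,k_n)+3/n.
\end{equation}
(If all the subspaces coincide, the left side is zero.) Now (i) follows from Theorem \ref{th:main}.

For (ii), let $\eta_\ell$ be the average of $\eta(u)$ over all reduced words of length $\ell$. Draw a first letter uniformly, and each further letter uniformly among those different from its predecessor. By the ergodic theorem for Markov chains, this random control is almost surely reduced-normal. Theorem \ref{th:main} and bounded convergence give $\eta_\ell\to0$.

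We have $P_{uv}-P_M=(P_v-P_M)(P_u-P_M)$, and each factor is a contraction. Cut $\sigma_n$ into consecutive blocks of length $\ell$ in each of the $\ell$ possible ways, and multiply the resulting estimates. This gives
\[
\mathcal E_n(\sigma,\gamma)^\ell\leq\prod_{t=0}^{n-\ell}\big(\gamma^\ell+\eta(i_{t+1},\ldots,i_{t+\ell})\big).
\]
Since $\sigma$ is reduced-normal and the logarithm is concave,
\[
\log\gamma\leq\log\rho_\sigma(\gamma)\leq\frac1\ell\log(\gamma^\ell+\eta_\ell).
\]
Take $\ell:=\lceil-1/\log\gamma\rceil$. As $\gamma\to1$, we have $\ell\log\gamma\to-1$ and $\eta_\ell\to0$, which proves (ii).
\end{proof}

\begin{remark}[Comparison of the three methods]\label{rem:compare}
Let $c\to1$, and count the projections needed to bring the norm of the error operator down to a fixed level $\exp(-T)$, $T>0$. For every configuration, a reduced-normal control needs $(1+o(1))T/(1-c)$ projections. By Theorem \ref{th:RZ}, the simultaneous method needs asymptotically $r^2/(r-1)$ times as many. In this limit, the comparison made in \cite{RZ} for two subspaces thus extends to every $r$. By Example \ref{ex:lines}(b), the cyclic control is not optimal for $r\geq4$, and it can need more than $r^2/(2\pi^2)$ times as many projections.

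For $r\geq3$, no control attains $\rho_\sigma(\gamma)=\gamma$ for all $\gamma$. Indeed, as in \cite[Theorem 2.3]{Feshchenko}, let $\gamma\leq(r-1)^{-2}$ and take unit vectors with mutual scalar products $-(r-1)\gamma$. The lines they span have Friedrichs number $\gamma$, and they show that $\rho_\sigma(\gamma)\geq(r-1)\gamma$.
\end{remark}

Balance involves only functions of logarithmic degree, so a balanced word need not contain all words of length $L$. We exploit this by using the classical construction of random variables with limited independence from polynomials over a finite field \cite{Joffe}.

\begin{theorem}[Explicit periodic controls]\label{th:periodic}
There is an absolute constant $C$ with the following property. For every $r\geq2$ and $0<\varepsilon<1$, there are an integer $n_0\leq\exp(C\log^2(r/\varepsilon))$ and an explicit reduced control $\sigma$ of period at most $n_0$ such that $\delta(\sigma_n,k_n)\leq\varepsilon$ for all $n\geq n_0$. Moreover, for all $r$-tuples of closed subspaces of any Hilbert space and all $n\geq1$,
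\begin{equation}\label{eq:periodic}
\|P_{\sigma_n}-P_M\|\leq(1+\varepsilon)\max\{c,\,1-1/n_0\}^{(1-\varepsilon)n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $R\geq r$ be an integer to be chosen later. Put $L:=R^{40}$ and $D:=D_L$, and let $p$ be a prime with $L^2\leq p\leq2L^2$. For each polynomial $g$ of degree less than $2D$ over $\mathbb F_p=\{0,\ldots,p-1\}$, write down the row
\[
1+(g(0)\bmod r),\quad1+(g(1)\bmod r),\quad\ldots,\quad1+(g(p-1)\bmod r).
\]
Concatenate the rows in any order and repeat the result periodically. This gives a control $(j_s)$ of period $N:=p^{2D+1}$, with $\log N\lesssim\log^2R$.

We check that its initial segments are $(L,N)$-balanced. Let $\Gamma$ consist of those $t$ for which $u(t)$ lies within one row. Then $\#(J\setminus\Gamma)\leq NL/p\leq N/L$. If $g$ is chosen uniformly, any $2D$ letters of its row are independent, with a common law $\pi$ satisfying $\pi(i)\leq\frac1r+\frac1p$. If $f$ has degree at most $D$, then $f^2$ has degree at most $2D$. So, at any fixed position within the row, the average of $f^2$ over $g$ equals its expectation under $\pi^{\otimes L}$. This is at most $(1+r/p)^L\,\EE f^2\leq2\,\EE f^2$. Each $J$ meets each pair of a polynomial and a position exactly once, so \eqref{eq:balanced} holds.

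Let $\sigma$ be obtained from $(j_s)$ by deleting immediate repetitions. It has period $N':=\#\{s\leq N\mid j_s\neq j_{s+1}\}$. Two adjacent letters of a random row agree with probability $\sum_i\pi(i)^2\in[\frac1r,\frac1r+\frac1p]$. Hence $|N'-\frac{r-1}rN|\lesssim N/p$. Moreover, $P_{\sigma_n}=P_{j_k}\cdots P_{j_1}$ for some $k\geq n$ with $|k-nN/N'|\leq N$. For $n\geq n_1:=R^{12}N$ we therefore have $|k-k_n|\lesssim n/R$. By Theorem \ref{th:balanced} and \eqref{eq:spec2},
\[
\delta(\sigma_n,k_n)+3/n\leq\zeta:=C_1/R\qquad(n\geq n_1),
\]
where $C_1\geq1$ is absolute. Choose $R:=\lceil8C_1r/\varepsilon\rceil$ and $n_0:=Rn_1$. Then $8\zeta\leq\varepsilon$, and the first assertion follows.

Let $\gamma:=\max\{c,1-1/n_0\}$; we may assume that $\gamma<1$. For all $n$ we have $\|P_{\sigma_n}-P_M\|\leq\gamma^n+\zeta$. This follows from \eqref{eq:normbound} if $n\geq n_1$, and from $\gamma^n\geq1-1/R$ otherwise. Since $\gamma^{N'}\geq\frac12$, there is a multiple $\ell$ of $N'$ with $\exp(-2)\leq\gamma^\ell\leq\exp(-1)$. Then
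\[
\|P_{\sigma_m}-P_M\|\leq(1+8\zeta)\gamma^m\quad(m\leq\ell),\qquad(1+8\zeta)\gamma^\ell\leq\gamma^{(1-8\zeta)\ell}.
\]
Splitting $\sigma_n$ into copies of $\sigma_\ell$ and one shorter word gives \eqref{eq:periodic}.
\end{proof}

\begin{corollary}[Affine subspaces]\label{cor:affine}
Let $V_1,\ldots,V_r\subseteq\HH$ be closed affine subspaces with nonempty intersection $V$, and let $c$ be the Friedrichs number of the subspaces $V_i-V_i$. For a control $\sigma$ and $x\in\HH$, put $x_n:=P_{V_{i_n}}\cdots P_{V_{i_1}}(x)$. Then
\[
\Big\|x_n-\Big(\frac1r\sum_{i=1}^rP_{V_i}\Big)^{k_n}(x)\Big\|\leq\delta(\sigma_n,k_n)\,\|x-P_V(x)\|,
\]
and $\delta(\sigma_n,k_n)\to0$ if $\sigma$ is reduced-normal. If $\sigma$ and $n_0$ are as in Theorem \ref{th:periodic} and $c\geq1-1/n_0$, then
\[
\|x_n-P_V(x)\|\leq(1+\varepsilon)\,c^{(1-\varepsilon)n}\,\|x-P_V(x)\|\qquad(n\geq1).
\]
\end{corollary}

\begin{proof}
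Move the origin to $P_V(x)$. Each $V_i$ becomes the linear subspace $V_i-V_i$, and $x$ becomes orthogonal to their intersection. The claims now follow from the definition of $\delta$ and from Theorems \ref{th:main} and \ref{th:periodic}.
\end{proof}

For hyperplanes this is the Kaczmarz method for a consistent system of $r$ equations. If the row-normalized matrix has rank at least two and its smallest nonzero singular value is $s_{\min}$, then $c=1-s_{\min}^2/(r-1)$. So one deterministic row order serves all such systems with $s_{\min}^2\leq(r-1)/n_0$.

\begin{remark}[Random controls and positive contractions]\label{rem:random}
If the letters of $\sigma$ are independent and uniformly distributed, then almost surely
\begin{equation}\label{eq:random}
\delta(\sigma_n,n)=O\big(\exp(-\kappa\sqrt{\log n})\big)
\end{equation}
with an absolute constant $\kappa>0$; see the Appendix. We do not know whether this rate, or the bound on $n_0$ in Theorem \ref{th:periodic}, is of the right order.

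Theorem \ref{th:balanced} was proved for positive contractions. Hence \eqref{eq:random} and the first assertion of Theorem \ref{th:main} remain true when the supremum defining $\delta$ is taken over all $r$-tuples of such operators. For example, let $H_1,\ldots,H_r$ be nonnegative self-adjoint operators, possibly unbounded. For every normal control,
\[
\sup_{t\geq0}\Big\|\exp(-tH_{i_n})\cdots\exp(-tH_{i_1})-\Big(\frac1r\sum_{i=1}^r\exp(-tH_i)\Big)^n\Big\|\longrightarrow0.
\]
This compares Trotter products with averaged formulas of the type studied by Lapidus \cite{Lapidus}, with no assumption on the domains.
\end{remark}

\section*{Appendix}
Here we prove the two probabilistic statements used above.

\begin{proof}[Expansion of a reduced-normal control]
Let $\sigma$ be reduced-normal. Let $g_1,g_2,\ldots$ be independent with $\mathbb P(g_m=a)=(r-1)r^{-a}$ for $a\geq1$, and replace $i_m$ by a run of $g_m$ copies. Almost surely, $l_n=g_1+\cdots+g_n\sim rn/(r-1)$.

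Fix a word $v$ of length $\ell$. Suppose that it consists of $s$ maximal runs, of lengths $a_1,\ldots,a_s$, whose letters form the reduced word $\bar v$. Let $X_m$ count the occurrences of $v$ that begin in the $m$-th run of the expanded control. Then $X_m=0$ unless $(i_m,\ldots,i_{m+s-1})=\bar v$. In that case $X_m=\max\{g_m-a_1+1,0\}$ if $s=1$, and for $s\geq2$ it is the indicator of the event
\[
g_m\geq a_1,\qquad g_{m+j-1}=a_j\quad(1<j<s),\qquad g_{m+s-1}\geq a_s.
\]
In both cases the mean is $r^{2-\ell}(r-1)^{s-2}$. The $X_m$ have bounded variances and are independent within each residue class modulo $s$. Since $\bar v$ has frequency $r^{-1}(r-1)^{1-s}$ in $\sigma$, the strong law of large numbers gives $(X_1+\cdots+X_n)/l_n\to r^{-\ell}$ almost surely. There are countably many words and $l_{n+1}/l_n\to1$. Hence the expanded control is almost surely normal.
\end{proof}

\begin{proof}[Proof of \eqref{eq:random}]
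Let $n$ be large and put $R:=\lfloor\exp(\kappa\sqrt{\log n})\rfloor\geq r$, $L:=R^{40}$ and $N:=\lfloor n/R^{12}\rfloor$. Let $\chi_1,\ldots,\chi_m$ be a basis of the functions of degree at most $D_L$, orthonormal with respect to $\EE$. Then $m\leq(rL)^{D_L}$, so $\log m\lesssim\kappa^2\log n$. If $\kappa$ is a small enough absolute constant, then $m$, $L$ and $R^{12}$ are all at most $n^{1/20}$ for large $n$.

This space of functions is invariant under the translations of $(\mathbb Z/r\mathbb Z)^L$. So $\sum_a\chi_a^2$ is the constant $m$, and $|\chi_a\chi_b|\leq m$. The sum $\sum_{t\in J}\chi_a(u(t))\chi_b(u(t))$ has mean $N1_{\{a=b\}}$. It depends on at most $2N$ letters, each of which changes it by at most $2mL$. By the bounded differences inequality \cite{McDiarmid}, it deviates from its mean by more than $N/m$ with probability at most
\[
2\exp\big(-N/(4m^4L^2)\big)\leq2\exp(-\sqrt n).
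\]
There are at most $nm^2$ triples $(J,a,b)$. If none of them shows such a deviation, then for each $J$ the $m\times m$ matrix of these sums has norm at most $2N$, so $\sigma_n$ is $(L,N)$-balanced. The Borel--Cantelli lemma and Theorem \ref{th:balanced} give \eqref{eq:random}.
\end{proof}

\end{document}
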